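# Majorizing Functions for SISO Design with Uncertain Plant: A Short Proof of Lipschitz Continuity at Regular Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Polak and Stimler that a locally Lipschitz function, maximized over the gain-phase rectangle of an uncertain loop, is locally Lipschitz in the design vector and the frequency. The theorem is proved at all *regular* points. These are the points where the compensator has no pole or zero at $j\omega$, and $\omega$ avoids finitely many frequencies at which the uncertainty box of a complex plant root meets the imaginary axis. Where the worst-case gain is infinite, the maximand must also be Lipschitz in the reciprocal gain, as the original proof tacitly requires. The printed theorem omits these restrictions, and it is shown to be false without them. The proof uses no formulas for worst-case parameters and no theory of set-valued maps.

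## 1. Introduction

Worst-case design of a control system leads to inequalities that must hold at every frequency and for every plant in a multidimensional family. Polak and Stimler [P1] made these inequalities tractable by enclosing the loop values at each frequency in a gain-phase rectangle and maximizing over that rectangle. Their main theorem, [P1, Theorem 4.3], states that the resulting majorizing functions are locally Lipschitz continuous. This is the property that semi-infinite optimization algorithms need.

The proof in [P1] has four stages:

1. The extremizing poles and zeros are tabulated (Appendix 2).
2. The resulting formulas are matched at their switching frequencies (Appendix 6).
3. Two results on set-valued maps are established (Theorem 4.1 and Proposition 4.2).
4. Three cases are treated, according to which gain bounds are infinite.

That is the only proof we know. Its authors returned to majorization in [P2, P3], whose texts we have not been able to consult. Envelopes of factored transfer functions were later computed in [A1, G1]. General results on optimal value functions, such as [W1], leave their hypotheses to be verified for the problem at hand.

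We replace the four stages by two applications of one fact: a supremum of functions with a common Lipschitz constant has that constant. The first application gives the sides of the rectangle, and the second gives the maximum over it. The gain coordinate $m/(1+m)$ merges the three cases into one.

The fact about suprema is classical [C1, P4], as is the parametrization of a moving convex set by a fixed one [A2, Chapter 9]. The latter idea is implicit in [P1, Proposition 4.2], and our gain coordinate is a variant of the reciprocal gain used in [P1]. Our contribution is the shorter argument and the correction of the statement.

A correction is unavoidable. The printed theorem claims Lipschitz continuity at every point, and this fails even for the fixed stable plant $(s^2+1)/(s+1)^2$. We prove it at the regular points described in the abstract, with the stated condition at infinite gain. These points include those with infinite worst-case gain caused by the plant, and zero frequency, where the bounds may have to be defined as limits.

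In Section 2 we define the majorizing functions and fix the phase conventions. In Section 3 we prove the theorem. In Section 4 we show that, for the compensators of [P1], the printed statement fails at every excluded point, except possibly where two singularities coincide. Appendix 1 treats plant roots at the origin. Appendix 2 gives a short proof, with a sign correction, of the reduction of the Nyquist constraint in [P1].

### Notation

We write $z=(x,\omega)\in\mathbb R^{n_x}\times[0,\infty)$ for the design vector and the frequency. The principal argument is $\operatorname{Arg}\in(-\pi,\pi]$. The accents $\wedge$ and $\vee$ mark upper and lower bounds.

A function is *Lipschitz at* a point if it is Lipschitz on a neighborhood of that point in its domain. This property is preserved by sums, products, compositions, and quotients with nonzero denominator.

## 2. Problem Formulation

### 2.1. The Plant and Compensator

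The structured part of the plant is

$$P_0(s,\alpha)=K_p\prod_i f_i(s)^{e_i},\qquad e_i=\pm1. \tag{2.1}$$

Each factor is either *real* or a *pair*:

$$f(s)=s+a,\qquad a\in[\underline a,\bar a], \tag{2.2a}$$

$$f(s)=(s+\beta)^2+\gamma^2,\qquad (\beta,\gamma)\in[\underline\beta,\bar\beta]\times[\underline\gamma,\bar\gamma]. \tag{2.2b}$$

Only $|\gamma|$ matters, so we take $\underline\gamma\ge0$. The gain $K_p$ lies in a compact interval other than $\{0\}$. The parameter vector $\alpha$ ranges over the product $A$ of all these intervals, any of which may be a single point.

The unstructured uncertainty is described by locally Lipschitz functions of $\omega$ satisfying

$$0<\underline\ell_M\le1\le\bar\ell_M,\qquad \underline\ell_A\le0\le\bar\ell_A.$$

The compensator is $C=n_C/d_C$, where $n_C$ and $d_C$ are polynomials in $(x,s)$. Factors of $C$ that do not depend on $x$, such as fixed integrators, may be counted with the plant.

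### 2.2. The Majorizing Functions

Let $n(z,\alpha)$ and $d(z,\alpha)$ be the numerator and denominator of $P_0C$ at $s=j\omega$. Put

$$\hat N=\bar\ell_M\max_A|n|,\quad \check N=\underline\ell_M\min_A|n|,\quad \hat D=\max_A|d|,\quad \check D=\min_A|d|. \tag{2.3}$$

Since $n$ and $d$ involve different components of $\alpha$, the extreme loop gains are

$$\hat M=\hat N/\check D,\qquad \check M=\check N/\hat D, \tag{2.4}$$

with $c/0=\infty$ for $c>0$.

We measure the plant phase factor by factor, using principal arguments. Let $\hat\theta_i(\omega)$ and $\check\theta_i(\omega)$ be the supremum and infimum of $\operatorname{Arg}f_i(j\omega)$ over the parameter values for which $f_i(j\omega)\ne0$. The extreme loop phases are

$$\hat\Phi=\bar\ell_A+\arg C+\max_{K_p\neq0}\operatorname{Arg}K_p+\sum_{e_i=1}\hat\theta_i-\sum_{e_i=-1}\check\theta_i, \tag{2.5a}$$

$$\check\Phi=\underline\ell_A+\arg C+\min_{K_p\neq0}\operatorname{Arg}K_p+\sum_{e_i=1}\check\theta_i-\sum_{e_i=-1}\hat\theta_i. \tag{2.5b}$$

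If a plant factor can vanish at $s=0$, these formulas contain undefined terms at $\omega=0$. In that case we define the four bounds there as limits as $\omega\downarrow0$.

Given a function $\zeta(z,m,\phi)$, the majorizing function is

$$\psi_p(z)=\max\{\zeta(z,m,\phi)\mid \check M(z)\le m\le\hat M(z),\ \check\Phi(z)\le\phi\le\hat\Phi(z)\}. \tag{2.6}$$

The function $\psi_{p_0}$ is the special case $\underline\ell_M=\bar\ell_M=1$, $\underline\ell_A=\bar\ell_A=0$.

**Definition 2.1.** Consider a pair with $\underline\beta\le0\le\bar\beta$. Its *edge frequencies* are $\underline\gamma$, if $\underline\gamma>0$, and $\bar\gamma$, if $\bar\gamma>0$ and $\underline\beta=0$. Other factors have none. A point $z_0=(x_0,\omega_0)$ is *regular* if $\omega_0$ is not an edge frequency and $n_C(x_0,j\omega_0)\,d_C(x_0,j\omega_0)\ne0$. ¤

Near a regular point, $\arg C$ denotes any continuous branch, which is necessarily smooth. The choice is immaterial when $\zeta$ is $2\pi$-periodic in $\phi$.

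## 3. Properties of the Majorizing Functions

We begin with the classical fact on which the proof rests.

**Lemma 3.1.** (a) If the functions $h(\cdot,t)$, $t\in T$, have a common Lipschitz constant $L$ on a set $U$, then so do their supremum and infimum, when finite.

(b) If $T\subset\mathbb R^k$ is compact and $h$ is Lipschitz at $(z_0,t)$ for every $t\in T$, then $\max_t h(\cdot,t)$ and $\min_t h(\cdot,t)$ exist near $z_0$ and are Lipschitz at $z_0$.

**Proof:** (a) Take the supremum or infimum over $t$ in $h(z',t)\le h(z'',t)+L\|z'-z''\|$, and then exchange $z'$ and $z''$.

(b) Cover $\{z_0\}\times T$ by finitely many relatively open products $U_i\times T_i$ on which $h$ is Lipschitz. For $z\in\bigcap U_i$ the function $h(z,\cdot)$ is continuous, so its extrema exist. Apply (a) on $\bigcap U_i$ with the largest of the constants. ¤

We now measure gain by $u=m/(1+m)\in[0,1]$, so that $u=1$ corresponds to $m=\infty$. The rectangle in (2.6) becomes the compact set

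$$Q(z)=[\check u,\hat u]\times[\check\Phi,\hat\Phi],\qquad \hat u=\frac{\hat N}{\hat N+\check D},\qquad \check u=\frac{\check N}{\check N+\hat D}. \tag{3.1}$$

**Lemma 3.2.** The functions $\check u,\hat u,\check\Phi,\hat\Phi$ are Lipschitz at every regular point $z_0$.

**Proof:** The case in which $\omega_0=0$ and a plant factor can vanish at $s=0$ is treated in Appendix 1. We exclude it here.

*Gain.* The functions $|n|$ and $|d|$ are moduli of polynomials in $(z,\alpha)$. By Lemma 3.1(b), the four functions (2.3) are Lipschitz at $z_0$.

No plant factor vanishes at $j\omega_0$ for all of its parameter values. Indeed, only a pair with box $\{(0,\omega_0)\}$ could do so, and then $\omega_0$ would be an edge frequency. Hence $\hat N(z_0)>0$ and $\hat D(z_0)>0$, and the quotients in (3.1) are Lipschitz at $z_0$.

*Phase.* By (2.5), it suffices to consider the bounds $\hat\theta,\check\theta$ of one factor $f$. For a pair,

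$$f(j\omega)=\beta^2+\gamma^2-\omega^2+2j\beta\omega. \tag{3.2}$$

(i) Suppose that $f(j\omega_0)\neq0$ for all parameter values. By compactness, there is an interval $I$ about $\omega_0$ on which $f(j\omega)\ne0$ and $|\partial_\omega f(j\omega)/f(j\omega)|\le L$ for all parameter values.

For fixed parameters, $f(j\omega)$ either stays in the closed upper half plane or, for a pair with $\beta<0$, avoids the negative real axis. Hence $\operatorname{Arg}f(j\omega)$ is continuous on $I$. Its derivative $\operatorname{Im}(\partial_\omega f/f)$ is bounded by $L$ in modulus, so Lemma 3.1(a) applies.

(ii) Otherwise, $f$ is a pair with $\underline\beta\le0\le\bar\beta$ and $\underline\gamma<\omega_0\le\bar\gamma$. For $\omega$ near $\omega_0$, (3.2) gives the following:

- The choice $(\beta,\gamma)=(0,\underline\gamma)$ shows that $\hat\theta=\pi$.
- If $\underline\beta<0$, letting $\beta\uparrow0$ with $\gamma=\underline\gamma$ shows that $\check\theta=-\pi$.
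- If $\underline\beta=0$, then $\omega_0<\bar\gamma$ and $\operatorname{Im}f\ge0$, and the choice $(0,\bar\gamma)$ shows that $\check\theta=0$.

Thus both bounds are constant near $\omega_0$. ¤

Let $\tilde\zeta(z,u,\phi)=\zeta(z,u/(1-u),\phi)$. Its values at $u=1$, when they are needed, are defined by continuity.

**Theorem 3.3.** Let $z_0$ be regular. Suppose that $\tilde\zeta$ is Lipschitz at $(z_0,u,\phi)$ for every $(u,\phi)\in Q(z_0)$. Then $\psi_p$ and $\psi_{p_0}$ are Lipschitz at $z_0$.

In particular, the conclusion holds for every locally Lipschitz $\zeta$ if $\hat M(z_0)<\infty$. If $\hat M(z_0)=\infty$, it holds for every locally Lipschitz $\zeta$ such that $\zeta(z,1/\mu,\phi)$ has a locally Lipschitz extension to $\mu=0$.

**Proof:** As $t$ ranges over $[0,1]^2$, the point

$$q(z,t)=\big((1-t_1)\check u(z)+t_1\hat u(z),\ (1-t_2)\check\Phi(z)+t_2\hat\Phi(z)\big)$$

ranges over $Q(z)$. Therefore

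$$\psi_p(z)=\max_{t\in[0,1]^2}\tilde\zeta(z,q(z,t)).$$

By Lemma 3.2, the maximand is Lipschitz at every $(z_0,t)$, and Lemma 3.1(b) gives the result for $\psi_p$. The same argument applies to $\psi_{p_0}$, whose rectangle is contained in $Q$.

The last two assertions hold because $u/(1-u)$ is smooth for $u<1$, and $\mu=(1-u)/u$ is smooth at $u=1$. ¤

The condition at $\mu=0$ is also used in [P1], although it is not stated there. Cases (ii) and (iii) of that proof apply a result on Lipschitz maximands to $\zeta(z,1/\mu,\phi)$ on a set containing $\mu=0$.

Theorem 3.3 requires the Lipschitz property only at points of the rectangle. It therefore applies to closed loop magnitudes, which are unbounded near loop value $-1$. For these, compensator roots on the imaginary axis need not be excluded.

**Corollary 3.4.** Let $Q_P(\omega)$ be the rectangle (3.1) for $C\equiv1$, and let

$$w(z,u,\phi)=(1-u)\,d_C(x,j\omega)+ue^{j\phi}n_C(x,j\omega).$$

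Suppose that $\omega_0$ is not an edge frequency and that $w(z_0,\cdot,\cdot)$ has no zero in $Q_P(\omega_0)$. Then the maxima over $Q_P(\omega)$ of

$$|H_{yd}|^2=\left|\frac{(1-u)d_C}{w}\right|^2,\qquad |H_{yu}|^2=\left|\frac{u\,n_C}{w}\right|^2,\qquad |H_{vd}|^2=\left|\frac{(1-u)n_C}{w}\right|^2$$

are Lipschitz at $z_0$.

**Proof:** For $C\equiv1$ the point $z_0$ is regular. Take each of the three functions as $\tilde\zeta$ in Theorem 3.3. They are smooth wherever $w\neq0$. ¤

These maxima are the noise rejection, robustness and saturation majorizations of [P1, Section 3.3].

## 4. Necessity of the Restrictions

The first example does not depend on any phase convention.

**Example 4.1.** Let $P_0(s)=(s^2+1)/(s+1)^2$, $C=1$ and $\zeta=\sin\phi$. For $\omega\ne1$,

$$\psi_{p_0}(\omega)=\operatorname{sign}(\omega-1)\,\frac{2\omega}{1+\omega^2}.$$

This function jumps from $-1$ to $1$ at the edge frequency $\omega=1$, although the gain is bounded. Hence [P1, Theorem 4.3] is false as printed. ¤

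In [P1], the compensator is either a ratio of two polynomials with free coefficients, or is built from factors $K$, $s+a$ and $s^2+2as+b^2$ with free coefficients. Part (c) below concerns these two forms.

**Proposition 4.2.** (a) If $\hat M(z_0)=\infty$, then $\psi_p(z_0)$ is infinite for $\zeta=m$.

(b) If $n_Cd_C\ne0$ at $z_0$ and $\omega_0$ is an edge frequency of exactly one pair, then $\psi_p$ has no limit at $z_0$ for at least one of $\zeta=\phi$ and $\zeta=-\phi$.

(c) If $n_Cd_C=0$ at $z_0$ and $\omega_0$ is not an edge frequency, then $\psi_p$ has no limit at $z_0$ for $\zeta=\phi$, however $\arg C$ is chosen.

**Proof:** Part (a) is immediate. For the rest, note that $\zeta=\phi$ gives $\psi_p=\hat\Phi$, and $\zeta=-\phi$ gives $\psi_p=-\check\Phi$.

(b) By the proof of Lemma 3.2, only the pair in question can contribute a discontinuity to (2.5).

Suppose that $\omega_0=\underline\gamma$. For $\omega<\omega_0$, (3.2) has positive real part, so $\hat\theta\le\pi/2$. For $\omega>\omega_0$ we have $\hat\theta=\pi$.

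Suppose that $\omega_0=\bar\gamma$ and $\underline\beta=0$. Then $\check\theta=0$ for $\omega<\omega_0$. For $\omega>\omega_0$,

$$\operatorname{Arg}f(j\omega)=\operatorname{Arg}(\beta+j(\omega+\gamma))+\operatorname{Arg}(\beta+j(\omega-\gamma))\ge\operatorname{Arg}(\bar\beta+j\bar\gamma)>0.$$

In either case one of the phase bounds jumps.

(c) By Lemma 3.2 with $C\equiv1$, all terms of (2.5a) other than $\arg C$ are continuous at $z_0$. It remains to show that $\arg C$ has no limit there.

Fix $\omega=\omega_0$. With one exception, a factor of $C$ that vanishes at $z_0$ is a nonconstant affine function of one of its own coefficients. Shift one such coefficient in each vanishing factor by $\varepsilon$. Replacing $\varepsilon$ by $-\varepsilon$ in one factor reverses the sign of $C$. Thus $\arg C$ takes values at least $\pi$ apart arbitrarily near $z_0$.

The exception is $s^2+2as+b^2$ with $b=\omega_0=0$. Perturb the other vanishing factors slightly, so that they are nonzero at $s=0$. The exceptional factor is positive at $(b,\omega)=(\varepsilon,0)$ and has negative real part at $(b,\omega)=(0,\delta)$. As $\delta\downarrow0$, the corresponding values of $\arg C$ differ by at least $\pi/2-o(1)$. ¤

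Proposition 4.2 leaves out only the points where an edge frequency is shared with a second pair or with a compensator root. We do not classify these coincidences, since jumps may cancel there.

The proof of Theorem 3.3 nevertheless gives an exact criterion at any point near which $Q$ is defined: $\psi_p$ is Lipschitz at that point for every locally Lipschitz $\tilde\zeta$ if and only if $\check u,\hat u,\check\Phi,\hat\Phi$ are. The proof gives sufficiency, and the choices $\tilde\zeta=\pm u$ and $\tilde\zeta=\pm\phi$ give necessity.

## 5. Conclusion

At regular points, and for maximands that are Lipschitz on the compactified rectangle, the Lipschitz continuity of the majorizing functions follows from two maximizations over fixed sets: the parameter box and the unit square. The tables of extremizers in [P1] serve to evaluate the bounds, but are not needed to prove their regularity. An algorithm that relies on this regularity should treat the finitely many edge frequencies separately.

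## Appendix 1: Plant Roots at the Origin

We complete the proof of Lemma 3.2. Let $z_0=(x_0,0)$ be regular. It suffices to show that the four bounds are Lipschitz on the part of a neighborhood of $z_0$ where $\omega>0$. Their limits at $\omega=0$ then exist, and the extensions have the same Lipschitz constants.

*Phase.* Step (i) of Lemma 3.2 covers the factors that cannot vanish at $s=0$.

For a real factor, $\operatorname{Arg}(a+j\omega)$ is monotone in $a$, so the bounds are attained at $\underline a$ and $\bar a$. For fixed $a$, the derivative $a/(a^2+\omega^2)$ is bounded on $\omega>0$.

For a pair that can vanish at $s=0$, the argument of step (ii) gives constant bounds for small $\omega>0$, unless $\underline\beta=\bar\gamma=0$. In that case $f=(s+\beta)^2$ with $\beta\ge0$, and the bounds are twice those of a real factor.

*Gain.* Each quantity in (2.3) is a product of the extreme moduli of the separate plant factors, an extreme value of $|K_p|$ if it is a numerator, and a positive function that is Lipschitz at $z_0$. Each extreme modulus is Lipschitz by Lemma 3.1(b). One that vanishes at $\omega=0$ is equal, for small $\omega$, to

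- $\omega$, for a real factor;
- $\omega^2$, for a pair with $\bar\gamma=0$;
- $0$, for a pair with $\bar\gamma>0$. This occurs only for the minimum, which is attained at $(\beta,\gamma)=(0,\omega)$.

Hence, for small $\omega>0$, each of $\hat M$ and $\check M$ is identically $0$, identically $\infty$, or of the form $\omega^kG(z)$, where $k$ is an integer and $G$ is positive and Lipschitz at $z_0$. The corresponding value of $u$ is $0$, $1$, or

$$\frac{\omega^kG}{1+\omega^kG}\quad(k\ge0),\qquad \frac{G}{\omega^{-k}+G}\quad(k<0).$$

All of these are Lipschitz at $z_0$. ¤

## Appendix 2: Decomposition of the Nyquist Constraint

Section 3.4 of [P1] considers, for $k_1>0$, the function

$$\xi=m_1\sin\phi_1+m_2\sin\phi_2-k_1(m_1\cos\phi_1+m_2\cos\phi_2)^2+k_2$$

on a product of four compact intervals. The theorem of that section asserts that $\xi$ has a maximizer at which both gains are endpoints of their intervals. Its proof, in Appendix 5 of [P1], works with $-\xi$ instead, and the sign matters.

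**Proposition A2.1.** (a) The function $-\xi$ has a maximizer at which both gains are endpoints.

(b) The function $\xi$ has a maximizer at which at least one gain is an endpoint.

(c) In (b), "at least one" cannot be replaced by "both."

**Proof:** For (a) and (b), fix the phases of a maximizer.

(a) The function $-\xi$ is convex in $(m_1,m_2)$, so it attains its maximum over the gain rectangle at a vertex. This convexity is observed in one subcase in [P1], and it suffices by itself.

(b) The form $m_1\cos\phi_1+m_2\cos\phi_2$ is constant along some line through the maximizing gains, and $\xi$ is affine on that line. Move along the line, without decreasing $\xi$, to the boundary of the gain rectangle.

(c) Take $\phi_1=0$, $\phi_2=\pi$, $m_1\in[1,3]$ and $m_2=2$. Then $\xi=k_2-k_1(m_1-2)^2$, which is largest only at $m_1=2$. ¤

On each of the four sides of the gain rectangle, $\xi$ is a concave polynomial of degree at most two in the free gain, so that gain can be eliminated in closed form. The maximization of $\xi$ therefore still reduces to four maximizations over $(\phi_1,\phi_2)$, one for each side.
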